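# MAXIMIN DISCOUNTING WITHOUT SUPERMODULARITY: SADDLE POINTS & THE BELLMAN EQUATION IN CONCAVE ONE-STOCK ECONOMIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent accumulates one stock and evaluates each path at the worst discount factor in an interval. For concave supermodular economies, Drugeon, Ha-Huy and Nguyen proved that the maximin value equals the minimax value and solves a Bellman-like equation. This article drops supermodularity and keeps concavity and monotonicity in the current stock. Payoffs may be unbounded from below.

The minimax equality is shown to hold at every stock if the least patient Ramsey problem has no optimal cycle of period two. Even under cycles or chaos, it holds at every stock from which that problem does not require accumulation. For every interval of discount factors, it fails in some smooth economy with a two-cycle.

The Bellman-like equation gives the maximin value at a stock if and only if that stock is a steady state for some admissible factor, or starts a nondecreasing solution of the least patient problem, or starts a nonincreasing solution of the most patient one. If payoffs are strictly concave and these two problems share no interior steady state, validity of the equation at all stocks is equivalent to time consistency.

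**Keywords:** maximin principle, multiple discount rates, saddle point, optimal cycles, time consistency.

## CONTENTS

1. Introduction
2. The Maximin Problem
3. Saddle Points & the Minimax Equality
4. The Functional Equation & Time Consistency
5. Comparison with the Literature
6. Examples

Appendices A–I. Proofs

## 1. INTRODUCTION

For a known discount factor $\delta$, optimal accumulation is described by the Ramsey problem

$$J_\delta(x_0)=\sup_\chi v(\delta,\chi),\qquad v(\delta,\chi)=(1-\delta)\sum_{t=0}^\infty\delta^tV(x_t,x_{t+1}),$$

where $\chi=(x_t)_{t\ge0}$ ranges over the feasible paths from $x_0$. This problem, denoted $\mathcal R(\delta)$, is solved by the methods of Stokey, Lucas & Prescott [17]. If the factor is only known to lie in $\mathcal D=[\underline\delta,\bar\delta]$, the maximin criterion of Chambers & Echenique [6] leads to

$$J(x_0)=\sup_\chi\inf_{\delta\in\mathcal D}v(\delta,\chi).\tag{MM}$$

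This criterion is not recursive, and $v$ is not quasi-convex in $\delta$. Two more tractable values surround $J$. Above it lies the minimax value $M=\inf_{\delta\in\mathcal D}J_\delta$. Below it lies the solution of

$$W(x)=\max_y\min_{\delta\in\mathcal D}\big[(1-\delta)V(x,y)+\delta W(y)\big].\tag{FE}$$

The main theorem of Drugeon, Ha-Huy & Nguyen [9] states that $W=J=M$, with a stationary optimal rule, when there is one stock and $V$ is concave, monotone and supermodular. Supermodularity makes optimal paths monotone, and their whole argument rests on that property. Yet concave two-sector economies commonly oscillate, and they can cycle or be chaotic [2, 4, 5].

The present article treats concave one-stock economies, with payoffs increasing in the current stock, without any restriction on cross effects. The two equalities then separate.

*The equality $J=M$ does not need monotone paths.* Theorem 1 gives an explicit saddle point at every stock, except those from which every solution of $\mathcal R(\underline\delta)$ first rises and later falls below its starting point. There are no such stocks unless $\mathcal R(\underline\delta)$ has an optimal cycle of period two. Nothing is required of the dynamics at any other discount factor. Proposition 2 shows, for every $\mathcal D$, that the exception cannot be removed.

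*The equality $J=W$ does need them.* Theorem 2 gives a necessary and sufficient condition, stock by stock. Under strict concavity and a nondegeneracy condition, it also shows that (MM) is time consistent only if $J=W$. In differentiable economies with one positive steady state for each factor, Corollary 2 reduces the condition to two inequalities on $V$.

The main tool is Lemma 2. A solution of $\mathcal R(\delta)$ may be very irregular, but its discounted average, computed at any factor $\beta\le\delta$, lies on the same side of the initial stock as its first step.

Section 2 sets up the problem. Sections 3 and 4 study the two equalities. Section 5 discusses earlier work and Section 6 gives examples. The proofs are in the appendices.

## 2. THE MAXIMIN PROBLEM

The stock lies in $X=[0,K]$, and $0<\underline\delta<\bar\delta<1$. Let $\Omega$ be the graph of the technology $\Gamma$. The following assumptions are in force throughout.

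**ASSUMPTION T1.** $\Gamma(x)=[0,f(x)]$, where $f:X\to X$ is continuous, concave and nondecreasing.

**ASSUMPTION V1.** $V:\Omega\to\mathbb R\cup\{-\infty\}$ is upper semicontinuous and concave.

**ASSUMPTION V2.** $V$ is nondecreasing in its first argument. Moreover, $V(x',y)>V(x,y)$ whenever $x'>x$ and $V(x,y)>\inf_\Omega V$.

**ASSUMPTION V3.** For all small $\epsilon>0$, $(\epsilon,\epsilon)\in\Omega$ and $V(\epsilon,\epsilon)>\inf_\Omega V$.

The hypotheses of Theorems 1 and 2 of [9] imply these on $[0,K]$ for every large $K$, without any use of supermodularity. Results of [9] are numbered as in its version of June 2017.

Put $V=-\infty$ outside $\Omega$, so that feasibility is included in the payoff. Let $X_*$ be the set of $x$ such that $V(x,y)>-\infty$ for some $y$. From $x>0$, the path $(x,\epsilon,\epsilon,\dots)$ has bounded payoffs for small $\epsilon$. Hence $X_*$ is $[0,K]$ or $(0,K]$, and each of its points starts a path with bounded payoffs. Initial stocks are always taken in $X_*$.

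A few standard facts will be used freely. The functions $v(\delta,\cdot)$ and $\inf_\delta v(\delta,\cdot)$ are concave and upper semicontinuous on the compact set $X^{\mathbb N}$. So $J_\delta$ and $J$ are concave, nondecreasing and upper semicontinuous, and hence continuous on $X_*$. The solution sets of $\mathcal R(\delta)$ and (MM) are nonempty, compact, convex and upper hemicontinuous in the initial stock, and solutions remain in $X_*$. If $v(\delta,\chi)$ is finite, then $v(\cdot,\chi)$ is continuous on $(0,\delta]$. The solutions of $\mathcal R(\delta)$ are exactly the orbits of

$$\Phi_\delta(x)=\operatorname*{argmax}_y\big[(1-\delta)V(x,y)+\delta J_\delta(y)\big].$$

A stock $x$ is a *steady state* of $\mathcal R(\delta)$ if $x\in\Phi_\delta(x)$, or equivalently if $J_\delta(x)=V(x,x)$. A *two-cycle* is an orbit $(a,b,a,b,\dots)$ with $a\ne b$.

**LEMMA 1. [THREE VALUES]** *Among the solutions of (FE) that are bounded from above, there is a largest one, $W$. It is finite, concave and strictly increasing on $X_*$, and*

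$$W\le J\le M.$$

*If $V$ is bounded on $\Omega$, then $W$ is the only bounded solution.*

## 3. SADDLE POINTS & THE MINIMAX EQUALITY

For a path $\chi$ from $x$, write $u_t=V(x_t,x_{t+1})$ and $\chi_t=(x_t,x_{t+1},\dots)$. Define its *discounted displacement* by

$$d(\beta)=(1-\beta)\sum_{t=0}^\infty\beta^t(x_{t+1}-x).$$

The average of the pairs $(x_t,x_{t+1})$ with weights $(1-\beta)\beta^t$ is $(x+\beta d(\beta),x+d(\beta))$. Jensen's inequality therefore gives

$$v(\beta,\chi)\le V\big(x+\beta d(\beta),\,x+d(\beta)\big).\tag{1}$$

Next, suppose that $v(\delta,\chi)$ is finite and let $j_t=v(\delta,\chi_t)$. Substituting $u_t=(j_t-\delta j_{t+1})/(1-\delta)$ yields

$$v(\beta,\chi)=j_0+\frac{\beta-\delta}{1-\delta}\,(1-\beta)\sum_{t=0}^\infty\beta^t(j_{t+1}-j_0).\tag{2}$$

This is valid for $\beta<\delta$, because $\delta^tj_t\to0$. It is valid for all $\beta<1$ if $(j_t)$ is bounded.

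**LEMMA 2. [DISCOUNTED AVERAGES FOLLOW THE FIRST STEP]** *Let $\chi$ solve $\mathcal R(\delta)$ from a stock $x$ that is not a steady state of that problem. For every $\beta\in(0,\delta]$:*

*(i) $d(\beta)$ is nonzero and has the sign of $x_1-x$;*

*(ii) if $x_1<x$, then $v(\beta,\chi)\ge J_\delta(x)$.*

Define

$$\begin{aligned}
A&=\{x\in X_*:\ \min\Phi_{\underline\delta}(x)>x\},\\
B&=\{x\in X_*:\ \max\Phi_{\bar\delta}(x)<x\},\\
S&=\{x\in X_*:\ x\in\Phi_\delta(x)\text{ for some }\delta\in\mathcal D\}.
\end{aligned}$$

On $A$ even the least patient agent accumulates. On $B$ even the most patient agent runs the stock down. These sets need not be intervals.

**PROPOSITION 1. [THREE REGIMES]** *The sets $A$, $S$, $B$ partition $X_*$. Moreover, $J(x)=V(x,x)$ on $S$, and $J(x)>V(x,x)$ on $A\cup B$.*

Lemma 2 will settle the problem on $B$. On $A$, the relevant factors $\beta$ exceed $\delta=\underline\delta$, and a different argument is needed. For continuous maps of a compact interval, the next lemma is due to Coppel [7].

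**LEMMA 3. [RETURNS FORCE TWO-CYCLES]** *Let $\Phi$ be an upper hemicontinuous correspondence from $X_*$ to itself, with nonempty compact values, whose orbits from any given point form a convex set. If some orbit satisfies $x_1>x_0\ge x_n$ or $x_1<x_0\le x_n$ for some $n\ge2$, then $\Phi$ has a two-cycle.*

Let $E$ be the set of $x\in A$ such that every solution of $\mathcal R(\underline\delta)$ from $x$ falls strictly below $x$ at some date.

**THEOREM 1. [THE MINIMAX EQUALITY WITHOUT SUPERMODULARITY]** *Assume T1 and V1–V3.*

*(i) For every $x\in X_*\setminus E$, there is a pair $(\delta^*,\chi^*)$ such that*

$$v(\delta^*,\chi)\le v(\delta^*,\chi^*)\le v(\delta,\chi^*)$$

*for all $\delta\in\mathcal D$ and all paths $\chi$ from $x$. Hence $J(x)=M(x)=J_{\delta^*}(x)$. The pair can be chosen as follows:*

- *if $x\in B$, $\delta^*=\bar\delta$ and $\chi^*$ is any solution of $\mathcal R(\bar\delta)$;*
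- *if $x\in S$, $\delta^*\in\mathcal D$ is any factor for which $x$ is a steady state, and $\chi^*$ is constant;*
- *if $x\in A\setminus E$, $\delta^*=\underline\delta$ and $\chi^*$ is any solution of $\mathcal R(\underline\delta)$ that never falls below $x$.*

*(ii) If $\mathcal R(\underline\delta)$ has no two-cycle, then $E$ is empty and $J=M$ on $X_*$.*

In particular, $J=M$ whenever the solutions of the single problem $\mathcal R(\underline\delta)$ converge, however they oscillate. The absence of two-cycles can also be read from the payoff. Subscripts on $V$ denote partial derivatives.

**COROLLARY 1. [A TEST ON SECOND DERIVATIVES]** *Suppose that $V$ is twice continuously differentiable on $\Omega$, boundary included, and that*

$$V_{22}+\underline\delta V_{11}<(1+\underline\delta)V_{12}\quad\text{on }\Omega.\tag{3}$$

*Then $J=M$. In particular, if the Hessian of $V$ is negative definite on $\Omega$, there is $\delta_0<1$ such that $J=M$ for every $\mathcal D\subset(\delta_0,1)$, whatever the sign of $V_{12}$.*

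The asymmetry between $A$ and $B$ in Theorem 1 belongs to the problem itself.

**PROPOSITION 2. [CYCLES CAN OPEN A GAP]** *For every $\mathcal D$, there is an economy satisfying T1 and V1–V3 in which $J(x)<M(x)$ at some $x>0$. Its payoff is analytic, has a negative definite Hessian, and satisfies $V_1>0>V_2$. It meets every assumption of Theorem 1 of [9] except supermodularity.*

A two-cycle is thus necessary for a gap between $J$ and $M$. It is not claimed to be sufficient.

## 4. THE FUNCTIONAL EQUATION & TIME CONSISTENCY

Call (MM) *time consistent* if there is a map $\phi:X_*\to X_*$ whose orbit from each $x$ solves (MM) from $x$.

**THEOREM 2. [THE EXACT SCOPE OF THE PRINCIPLE OF OPTIMALITY]** *Assume T1 and V1–V3.*

*(i) For each $x\in X_*$, the following are equivalent:*

- *(a) $W(x)=J(x)$;*
- *(b) $W(x)=J(x)=M(x)$;*
- *(c) $x\in S$, or $\mathcal R(\underline\delta)$ has a nondecreasing solution from $x$, or $\mathcal R(\bar\delta)$ has a nonincreasing solution from $x$.*

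*(ii) If $W=J$ on $X_*$, then (MM) is time consistent, and any selection of maximizers in (FE) serves as $\phi$.*

*(iii) Suppose that $V$ is strictly concave where it is finite, and that $\mathcal R(\underline\delta)$ and $\mathcal R(\bar\delta)$ have no common steady state in $(0,K)$. Then (MM) is time consistent only if $W=J$ on $X_*$.*

**REMARK 1.** If $V$ is supermodular, the largest selection of $\Phi_\delta$ is nondecreasing (Topkis [18]), so its orbits are monotone. By Proposition 1, (c) then holds everywhere. Theorem 2 therefore contains Theorem 1 of [9]. Together with the formula for $J$ in Theorem 1, it also contains their Theorem 2 on payoffs unbounded from below, and it dispenses with the uniqueness of the steady state required there.

Under the next assumption, condition (c) can be checked without solving any dynamic problem.

**ASSUMPTION V4.** $V$ is finite and differentiable on $\operatorname{int}\Omega$. There is $x^G$ with $(x^G,x^G)\in\operatorname{int}\Omega$ such that $\psi(x)=-V_2(x,x)/V_1(x,x)$ is strictly increasing on $(0,x^G]$, with $\psi(0+)<\underline\delta$ and $\psi(x^G)=1$.

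Define $\underline x<\bar x$ in $(0,x^G)$ by $\psi(\underline x)=\underline\delta$ and $\psi(\bar x)=\bar\delta$.

**COROLLARY 2. [TWO INEQUALITIES IN PLACE OF SUPERMODULARITY]** *Assume T1 and V1–V4. Then $J(x)=M(x)$ for all $x\ge\underline x$. Moreover, $W=J$ on $X_*$ if and only if*

$$\begin{aligned}
V_2(x,\underline x)&\le V_2(\underline x,\underline x)&&\text{for all }x<\underline x\text{ with }(x,\underline x)\in\operatorname{int}\Omega,\\
V_2(x,\bar x)&\ge V_2(\bar x,\bar x)&&\text{for all }x\in(\bar x,K).
\end{aligned}\tag{4}$$

*If $V$ is strictly concave where it is finite, (4) is also necessary and sufficient for time consistency.*

**REMARK 2.** Suppose that both corollaries apply and that $V_{12}(\bar x,\bar x)<0$. Then $J=M$ everywhere, but (4) fails and $W\ne J$. So Theorem 1 cannot be reached through the functional equation.

## 5. COMPARISON WITH THE LITERATURE

### 5.1 OPTIMIZATION & DYNAMIC PROGRAMMING

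**DRUGEON, HA-HUY & NGUYEN [9].** This is the closest work, and I know of no later strengthening of its main theorem. The use of (FE) for (MM) comes from it, as does the pattern in which growth selects $\underline\delta$, decline selects $\bar\delta$, and a band of stocks stays at rest. Its Section 7.2 already observes that monotone Ramsey solutions can replace supermodularity, and tests this in an example by an inequality of the form (4). The sufficiency of (c) in Theorem 2 is a general form of that observation. What is new here is the minimax theorem for non-monotone paths, the counterexample, and the necessity statements.

**GEOFFARD [11].** For variational utility in continuous time, Geoffard exchanges the maximum and the minimum by using convexity in the path of discount factors. The exponential weights in (MM) do not form a convex set, and Proposition 2 shows that the exchange can then fail.

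**OPTIMAL CYCLES.** Benhabib & Nishimura [2] relate oscillations to the sign of $V_{12}$, and use the expression in (3), at a steady state, to detect two-cycles. Mitra [15] characterizes the boundary between global stability and optimal cycles in the aggregative model. Theorem 1 turns any such stability result, applied at $\underline\delta$ alone, into a minimax theorem.

**BORROWED TOOLS.** The averaging inequality (1), with $\beta=\delta$, is the classical device for studying discounted golden rules; see Khan & Mitra [14]. Lemma 2 combines it with (2) at factors other than the one for which the path is optimal. The proof of Lemma 3 adapts the crossing argument of Barton & Burns [1] to correspondences.

### 5.2 DECISION THEORY

**MULTIPLE DISCOUNT RATES.** Criterion (MM) is a temporal analogue of that of Gilboa & Schmeidler [12]. It is axiomatized in [6], and a variational form is studied in [8]. The recursion in (FE) represents the preferences of Wakai [19]. Theorem 2 says exactly when the two criteria give the same optimal value in the economies considered here.

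**RECTANGULARITY & ROBUSTNESS.** Rectangularity of the set of priors ensures dynamic consistency in all decision problems at once; see Epstein & Schneider [10] and, for robust Markov decision processes, Grand-Clément [13]. The set used in (MM) is not rectangular, so consistency depends on the economy. Neyman [16] studies a different requirement, approximate optimality for all time preferences in a small set.

## 6. EXAMPLES

### 6.1 A TWO-SECTOR ECONOMY

In the economy of Boldrin & Deneckere [4], $X=[0,1]$, $f(x)=\min\{1,x/\gamma\}$ and

$$V(x,y)=(1-y)^\alpha(x-\gamma y)^{1-\alpha},\qquad \alpha,\gamma\in(0,1).$$

Let $r=r(x,y)=(x-\gamma y)/(1-y)$. Then

$$V_1=(1-\alpha)r^{-\alpha},\qquad -V_2=h(r):=\alpha r^{1-\alpha}+\gamma(1-\alpha)r^{-\alpha},$$

so that $\psi(x)=\gamma+\frac{\alpha}{1-\alpha}r(x,x)$. Assume $\underline\delta>\gamma$. Then T1 and V1–V4 hold, and $J=M$ on $[\underline x,1]$ for all parameter values, whatever the dynamics.

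The function $h$ decreases on $(0,\gamma]$ and increases afterwards. Put $\bar r=r(\bar x,\bar x)=(\bar\delta-\gamma)(1-\alpha)/\alpha$. As $x$ runs over $(\bar x,1)$, $r(x,\bar x)$ runs over $(\bar r,1+\bar r)$. The second line of (4) is therefore equivalent to $h(1+\bar r)\le h(\bar r)$. This forces $\bar r<\gamma$, and then the first line of (4) holds as well.

On $(0,\gamma]$, the difference $h(1+r)-h(r)$ increases from $-\infty$ to a positive value. Let $r^\dagger$ be its zero. Corollary 2 gives

$$W=J\iff\bar\delta\le\delta^\dagger:=\gamma+\frac{\alpha}{1-\alpha}r^\dagger,\qquad\text{where }\delta^\dagger<\frac{\gamma}{1-\alpha}.$$

For $\alpha=1/2$, one finds $\delta^\dagger=\gamma+\big(\sqrt{1+4\gamma^2}-1\big)/2$.

Section 7.2 of the 2017 version of [9] asserts $W=J$ on the larger range $\bar\delta<\gamma/(1-\alpha)$. The final inequality used there, $(1+z)^\alpha>1+\alpha z$, is reversed for $\alpha\in(0,1)$. The correct threshold is $\delta^\dagger$.

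### 6.2 A LOGARITHMIC ECONOMY WITH A SECOND STOCK

Theorem 1 does not extend to two stocks, even under supermodularity. Start from $V(x,y)=\ln(x^\alpha-y)$ with $X=[0,1]$. Here $\Phi_\delta(x)=\{\alpha\delta x^\alpha\}$, and $J_\delta(x)$ is continuous in $\delta$ and strictly increasing in $x$. Add a stock $z\in[0,1]$ whose next value is chosen freely, and let the payoff be $V(x,y)+z$. Every Ramsey solution is monotone in each coordinate.

Let $x$ be the steady state for some $\delta_0\in(\underline\delta,\bar\delta)$, and start from $(x,1-\eta)$. The Ramsey value is $J_\delta(x)+1-(1-\delta)\eta$. At $\eta=0$ its only minimizer is $\delta_0$, so for small $\eta>0$ all minimizers are interior to $\mathcal D$.

If the maximin and minimax values were equal, there would be a saddle point with an interior factor $\delta$. Let $j_t=J_\delta(x_t)$ along its path. By (2), evaluating that path at $\beta$ instead of $\delta$ changes its value by

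$$(\beta-\delta)\Big[\eta+\frac1{1-\delta}\sum_{t=0}^\infty\beta^t(j_{t+1}-j_t)\Big].$$

This must be nonnegative on $\mathcal D$, so the bracket vanishes at $\beta=\delta$. The sequence $(x_t)$ is constant or strictly monotone, so it must be strictly decreasing. But then the bracket is strictly decreasing in $\beta$, and the product is negative for $\beta\ne\delta$. Hence the two values differ.

## A. PROOF OF LEMMA 1

*Proof.* Let $T$ be the operator on the right of (FE). It is order preserving, and it maps upper semicontinuous, concave, nondecreasing functions to such functions. Put $W_0\equiv\max V$ and $W_{n+1}=TW_n$. The sequence decreases to a function $W$ with these three properties.

On a compact set, the maxima of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. Hence $W=TW$, and the maximum is attained. Any solution $g$ that is bounded from above satisfies $\sup g\le\max V$, so $g\le W_n$ for all $n$. If $V$ is bounded, $T$ is a contraction of modulus $\bar\delta$.

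By induction, $W_n(x)\ge V(\epsilon,\epsilon)$ for $x\ge\epsilon$. So $W>\inf_\Omega V$ on $(0,K]$, and $W$ is finite on $X_*$.

Suppose that $W(x)=W(x')$ with $x<x'$. Concavity and monotonicity give $W(x)=\max W$. A maximizer $y$ in (FE) at $x$ then has $W(y)\le W(x)$, so $V(x,y)\ge W(x)>\inf_\Omega V$. By V2, $W(x')>W(x)$, a contradiction.

Finally, let $\chi$ be a path from $x$ that attains the maximum in (FE) at each date. Put $w_t=W(x_t)$ and

$$e_t(\beta)=(1-\beta)u_t+\beta w_{t+1}-w_t .$$

Each $e_t$ is affine, and its minimum on $\mathcal D$ is zero. Multiply by $\beta^t$, sum, and use $w_t\le\max V$ to obtain

$$v(\beta,\chi)\ge W(x)+\sum_{t=0}^\infty\beta^te_t(\beta),\qquad\beta\in\mathcal D.\tag{5}$$

Thus $W\le J$. The inequality $J\le M$ is immediate. QED

## B. PROOF OF LEMMA 2

*Proof.* Here $j_t=J_\delta(x_t)$. First, for $\beta\in(0,\delta]$,

$$d(\beta)\le0\ \Longrightarrow\ v(\beta,\chi)\ge J_\delta(x).\tag{6}$$

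This is trivial for $\beta=\delta$. For $\beta<\delta$, concavity and monotonicity of $J_\delta$ give

$$(1-\beta)\sum_{t=0}^\infty\beta^tj_{t+1}\le J_\delta\big(x+d(\beta)\big)\le j_0,$$

and (6) follows from (2).

If $d(\beta)=0$ for some $\beta\in(0,\delta]$, then (1) and (6) give $V(x,x)\ge J_\delta(x)$. This makes $x$ a steady state, which is excluded. The function $d$ is continuous on $[0,\delta]$, and $d(0)=x_1-x\ne0$. So it has constant sign, which proves (i). Part (ii) follows from (i) and (6). QED

## C. PROOF OF PROPOSITION 1

*Proof.* Fix $x\in X_*$. The set $C=\{P\in\Omega:V(P)>V(x,x)\}$ is convex and does not contain $(x,x)$. Let $U$ be the set of $\beta\in(0,1)$ such that $(x+\beta d,x+d)\in C$ for some $d>0$. Define $L$ in the same way with $d<0$. By convexity of $C$,

$$U\cap L=\emptyset.\tag{7}$$

*Step 1: outside $S$, all factors in $\mathcal D$ move the stock in the same direction.* Suppose that $x$ is not a steady state of $\mathcal R(\delta)$. The interval $\Phi_\delta(x)$ then lies strictly on one side of $x$. Take a solution $\chi$. For $\beta\le\delta$ close to $\delta$, one has $v(\beta,\chi)>V(x,x)$. By (1) and Lemma 2, these $\beta$ lie in $U$ if $x_1>x$, and in $L$ if $x_1<x$.

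If $x_1>x$, every $\beta\in(\delta,1)$ also lies in $U$, by V2. If $x_1<x$, take $Q=(x+\delta d,x+d)\in C$ with $d<0$, and $\epsilon<x$ as in V3. For small $\lambda\ge0$, the point $(1-\lambda)Q+\lambda(\epsilon,\epsilon)$ lies in $C$. So $L$ contains

$$\frac{(1-\lambda)\delta|d|+\lambda(x-\epsilon)}{(1-\lambda)|d|+\lambda(x-\epsilon)},$$

and these numbers fill a right neighbourhood of $\delta$.

Thus $\delta$ is interior to $U$ if the stock rises, and interior to $L$ if it falls. If $x\notin S$, this applies to every $\delta\in\mathcal D$. By (7) and the connectedness of $\mathcal D$, the direction does not depend on $\delta$. So $x$ lies in exactly one of $A$ and $B$.

*Step 2: the value on $S$ and on $B$.* On $S$, one has $V(x,x)\le J(x)\le J_\delta(x)=V(x,x)$ for a suitable $\delta$. On $B$, Lemma 2(ii) gives $J(x)\ge J_{\bar\delta}(x)>V(x,x)$.

*Step 3: the value on $A$.* Let $x\in A$. It may be assumed that $V(x,x)$ is finite. By Step 1, $\underline\delta\in U$, so there are $d,\eta>0$ with $V(x+\underline\delta d,x+d)=V(x,x)+\eta$. For an integer $N$, consider the path

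$$y_0=x,\qquad y_t=x+\underline\delta^{N-t}d\quad(1\le t\le N),\qquad y_t=x+d\quad(t>N).$$

Let $g_t=V(y_t,y_{t+1})-V(x,x)$. Concavity gives $g_t\ge\underline\delta^{N-t-1}\eta$ for $1\le t<N$, and V2 gives $g_t\ge\eta$ for $t\ge N$.

The function $V(x,\cdot)$ is concave, and is finite at $x$ and at some $x_1>x$. So there is a constant $c$ such that $g_0\ge-c\,\underline\delta^{N-1}$ for all large $N$. For every $\delta\in\mathcal D$, it follows that

$$\sum_{t=0}^\infty\delta^tg_t\ge\underline\delta^{N-1}\big[(N-1)\eta-c\big].$$

This is positive for large $N$, so $J(x)>V(x,x)$.

Steps 2 and 3 show that $S$ is disjoint from $A\cup B$. Step 1 completes the partition. QED

## D. PROOF OF LEMMA 3

*Proof.* Write $p\to q$ for $q\in\Phi(p)$, and call $p$ fixed if $p\to p$. Both $\Phi$ and $\Phi^2$ are upper hemicontinuous, with compact intervals as values. Each therefore maps intervals to intervals. Each also has a fixed point between a point that it can move weakly up and a point that it can move weakly down. Suppose that there is no two-cycle.

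*Step 1: if $z$ is fixed and $z\to b\to c$ with $b\ne z$, then $c$ lies strictly on the same side of $z$ as $b$.* Otherwise $\lambda c+(1-\lambda)b=z$ for some $\lambda\in(0,1]$. Combine orbits that begin with $(z,b,c)$ and $(z,z,b)$, with weights $\lambda$ and $1-\lambda$. The result begins with $(z,b',z)$, where $b'\ne z$. This gives a two-cycle.

*Step 2: there are moves $u\to u'$ and $w\to w'$ with $w'\le u<w\le u'$.* Suppose that $x_1>x_0\ge x_n$, with $n$ minimal. Take $w=x_{n-1}$, and take $u=x_k$, where $k$ is the first date with $x_{k+1}\ge w$. The other case is symmetric.

The point $u$ is not fixed, since otherwise $u\to w\to w'$ would contradict Step 1. Likewise, $w$ is not fixed. Let $z$ be the smallest fixed point in $(u,w)$. Let $I$ be the largest interval in $X_*$ that contains $u$ and no fixed point. Its right endpoint is $z$, and every move from $I$ goes up.

*Step 3: $\Phi^2$ can move a point of $I$ weakly down.* The interval $\Phi([u,z])$ contains $z$ and $u'$, hence $w$. So $p\to w\to w'\le p$ for some $p\in[u,z]$. By Step 1, $p\ne z$.

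*Step 4: $\Phi^2$ can move a point of $I$ weakly up.* Suppose first that no fixed point lies below $u$. Let $s$ be the least element of the compact set $\{u\}\cup\Phi([u,K])$. Then $s\in I$. Take any $s\to s'\to s''$. If $s'<u$, then $s''>s'>s$. If $s'\ge u$, then $s''\ge s$ by the choice of $s$.

Otherwise $I=(z_0,z)$ with $z_0$ fixed. The interval $\Phi([z_0,u])$ contains $z_0$ and $u'$, so $q\to u\to u'$ for some $q\in[z_0,u]$. If $q>z_0$, then $q$ is the required point. If $q=z_0$, combine this orbit, with a small weight, with the constant orbit at $z_0$. The second move $s\to s'$ of the combination lies inside $I$, and any move $s'\to s''$ has $s''>s'>s$.

By Steps 3 and 4, $\Phi^2$ has a fixed point in $I$. It is not fixed under $\Phi$, so it lies on a two-cycle. This is a contradiction. QED

## E. PROOF OF THEOREM 1

*Proof.* (i) In each case $\chi^*$ solves $\mathcal R(\delta^*)$, which gives the first inequality. The second is trivial on $S$, and on $B$ it is Lemma 2(ii).

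On $A\setminus E$, one has $x_t^*\ge x$ for all $t$. The values $j_t=J_{\underline\delta}(x_t^*)$ are therefore bounded and satisfy $j_t\ge j_0$. Identity (2) gives $v(\beta,\chi^*)\ge j_0$ for every $\beta\in\mathcal D$.

In all cases $J(x)\ge J_{\delta^*}(x)\ge M(x)\ge J(x)$.

(ii) If $x\in E$, a solution of $\mathcal R(\underline\delta)$ satisfies $x_1>x>x_n$ for some $n$. Lemma 3, applied to $\Phi_{\underline\delta}$, gives a two-cycle. QED

## F. PROOF OF COROLLARY 1

*Proof.* Let $a<b$ form a two-cycle of $\mathcal R(\underline\delta)$. Since $f(a)\ge b$, the square $[a,b]^2$ lies in $\Omega$. Put $c=(a+b)/2$, $\ell=(b-a)/2$ and

$$F(s)=V_2(c-s,c+s)+\underline\delta V_1(c+s,c-s).$$

Lowering one later occurrence of $b$ cannot improve the path, so $F(\ell)\ge0$. Raising one later occurrence of $a$ cannot improve it either, so $F(-\ell)\le0$. However, integrating $F'$ and changing $s$ to $-s$ in the second term gives

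$$F(\ell)-F(-\ell)=\int_{-\ell}^{\ell}\big[V_{22}+\underline\delta V_{11}-(1+\underline\delta)V_{12}\big](c-s,c+s)\,ds<0.$$

So there is no two-cycle, and Theorem 1 applies.

If the Hessian is negative definite, then $V_{11}+V_{22}-2V_{12}<0$ on the compact set $\Omega$. Hence (3) holds for $\underline\delta$ close to one. QED

## G. PROOF OF PROPOSITION 2

*Proof.* Translate the stock so that $X=[-1,1]$, and let $\Gamma(x)=X$. A gap is first obtained for

$$V(x,y)=\min\{x,-\theta y\},\qquad x_0=-\epsilon,$$

where $\theta\in[\underline\delta,\bar\delta)$ and $\epsilon\in(0,1)$ are to be chosen. Put $\epsilon_k=\min\{1,\epsilon\theta^{-2k}\}$, and define $\chi$ by

$$x_{2k}=-\epsilon_k,\qquad x_{2k+1}=\theta\epsilon_{k+1}.$$

Its payoff at date $t$ is $x_t$.

*Step 1: for $\delta<\theta$, the path $\chi$ solves $\mathcal R(\delta)$, and every solution has the same payoffs.* Along any path from $-\epsilon$,

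$$u_0\le-\epsilon,\qquad u_t\le\theta,\qquad u_t+\theta u_{t+1}\le0.$$

The partial sums $s_n=\sum_{t\le n}\theta^tu_t$ therefore satisfy

$$s_{2k}\le-\epsilon,\qquad s_{2k+1}\le\min\{0,\theta^{2k+2}-\epsilon\}.$$

The path $\chi$ attains all these bounds. The claim follows from

$$\sum_t\delta^tu_t=(1-\delta/\theta)\sum_n(\delta/\theta)^ns_n .$$

*Step 2: choice of the parameters.* Direct summation gives

$$v(\beta,\chi)=-(1-\theta)\epsilon+(\beta-\theta)\big[\epsilon-H(\beta)\big],$$

where

$$H(\beta)=(1-\beta)\sum_{k\ge1}\beta^{2k-1}\epsilon_k=\frac{\beta}{1+\beta}\Big[\epsilon_1+\sum_{k\ge1}\beta^{2k}(\epsilon_{k+1}-\epsilon_k)\Big].$$

The second expression shows that $H$ is strictly increasing.

Take $\theta=\underline\delta$ for the moment, and fix $m\in(\underline\delta,\bar\delta)$. The ratio $H(m)/\epsilon$ is continuous in $\epsilon$ and equals $m/(1+m)<1$ at $\epsilon=1$. It tends to infinity as $\epsilon\to0$, by monotone convergence, because $m>\theta$. Fix $\epsilon\in(0,1)$ with $H(m)=\epsilon$. Then

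$$\partial_\beta v(\underline\delta,\chi)>0,\qquad v(\bar\delta,\chi)<v(\underline\delta,\chi).$$

Both $v(\beta,\chi)$ and $\partial_\beta v(\beta,\chi)$ are continuous in $(\beta,\theta)$. So $\theta>\underline\delta$ can be fixed such that $v(\cdot,\chi)$ is increasing on $[\underline\delta,\theta]$, while still $v(\bar\delta,\chi)<v(\underline\delta,\chi)$.

*Step 3: the gap.* For $\delta\in[\underline\delta,\theta]$, one has $J_\delta(x_0)\ge v(\delta,\chi)\ge v(\underline\delta,\chi)$. For $\delta\ge\theta$, the path $(-\epsilon,0,0,\dots)$ gives

$$J_\delta(x_0)\ge-(1-\delta)\epsilon\ge v(\theta,\chi)\ge v(\underline\delta,\chi).$$

By Step 1, $M(x_0)=J_{\underline\delta}(x_0)=v(\underline\delta,\chi)$.

If $J(x_0)=M(x_0)$, a solution of (MM) solves $\mathcal R(\underline\delta)$ and so has the payoffs of $\chi$. Its value at $\bar\delta$ is then below $M(x_0)$, a contradiction. Hence $J(x_0)<M(x_0)$.

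*Step 4: smoothing.* On $[-1,\infty)\times[-1,1]$, let

$$V^n(x,y)=-\frac1n\Big[\ln\big(e^{-nx}+e^{n\theta y}\big)+e^{-x}+e^{y}\Big].$$

This function is bounded and analytic, its Hessian is negative definite, and $V^n_1>0>V^n_2$. It converges uniformly to $V$. Replacing $V$ by $V^n$ changes $J$ and $M$ by at most $\sup|V^n-V|$, so the gap persists for large $n$. Translating back gives the required economy, with $\Gamma(x)=[0,2]$. QED

## H. PROOF OF THEOREM 2

The following lemma is used in parts (i) and (iii).

**LEMMA 4.** *Let $\chi$ solve (MM) from $x$, and let $\delta^*$ be the only minimizer of $v(\cdot,\chi)$ on $\mathcal D$. If $\delta^*=\bar\delta$ or $\liminf x_t>0$, then $\chi$ solves $\mathcal R(\delta^*)$.*

*Proof.* Suppose that $v(\delta^*,\chi')>J(x)$ for some path $\chi'$ from $x$. It can be arranged that $v(\bar\delta,\chi')$ is finite. This is automatic if $\delta^*=\bar\delta$. Otherwise, replace $\chi'$ by $(\chi+\chi')/2$, which eventually stays above some $\epsilon$ as in V3. Then replace all its terms after a date $n$ by $\epsilon$. The payoffs from date $n$ on are at least $V(\epsilon,\epsilon)$, so the strict inequality survives for large $n$.

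Now $v(\cdot,\chi')$ is continuous on $\mathcal D$ and exceeds $J(x)$ near $\delta^*$. Away from $\delta^*$, the difference $v(\cdot,\chi)-J(x)$ has a positive lower bound. For small $\lambda>0$, it follows that

$$\min_{\delta\in\mathcal D}\big[(1-\lambda)v(\delta,\chi)+\lambda v(\delta,\chi')\big]>J(x).$$

By concavity, the path $(1-\lambda)\chi+\lambda\chi'$ contradicts the definition of $J(x)$. QED

*Proof of (i).* Clearly (b) implies (a).

Assume (c). Let $\chi$ be the constant or monotone solution that it provides, let $\delta$ be the corresponding factor, and let $j_t=J_\delta(x_t)$. For all $\beta\in\mathcal D$,

$$(1-\beta)u_t+\beta j_{t+1}-j_t=\frac{\beta-\delta}{1-\delta}(j_{t+1}-j_t)\ge0.$$

By induction on $n$, the functions of Appendix A satisfy $W_n(x_t)\ge j_t$ for all $t$. So $W(x)\ge J_\delta(x)\ge M(x)$, and Lemma 1 gives (b).

Assume (a). The path $\chi$ in (5) then solves (MM), and any minimizer $\delta^*$ of $v(\cdot,\chi)$ is a zero of every $e_t$.

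If $x_{t+1}>x_t$ at some date, then $w_{t+1}>w_t$, and $e_t(\delta^*)=0$ gives $u_t<w_{t+1}$. So $e_t$ is strictly increasing, and $\delta^*=\underline\delta$. In the same way, $x_{t+1}<x_t$ at some date forces $\delta^*=\bar\delta$. Hence $\chi$ is monotone.

If $\chi$ is constant, then $J(x)=V(x,x)$, and $x\in S$ by Proposition 1. Otherwise the minimizer is unique, and Lemma 4 gives (c).

*Proof of (ii).* This follows from (5).

*Proof of (iii).* Strict concavity makes the solutions of (MM) and of each $\mathcal R(\delta)$ unique. It also makes $J$ strictly concave, hence strictly increasing. Let $\phi$ be a time-consistent rule, and let $\underline\varphi$ and $\bar\varphi$ be the policies of $\mathcal R(\underline\delta)$ and $\mathcal R(\bar\delta)$. All three maps are continuous. By Theorem 1, $\phi$ fixes the points of $S$, and the orbits of $\phi$ and $\bar\varphi$ from any point of $B$ coincide.

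*Step 1: orbits from $B$ are nonincreasing.* Let $x\in B$, and let $I$ be the component of $\{y:\bar\varphi(y)\le y\}$ that contains $x$. It suffices to show that $\bar\varphi(I)\subset I$.

If this fails, $I$ has a least element $a\in(0,x)$, with $\bar\varphi(a)=a$, and $\bar\varphi(I)$ contains a left neighbourhood of $a$. The point $a$ lies in $S$, hence not in $A$, and it is not a steady state of $\mathcal R(\underline\delta)$. So $\underline\varphi(a)<a$.

By continuity and the maximality of $I$, there are $x'\in I$ and $y=\bar\varphi(x')<a$ with $\underline\varphi(y)<y<\bar\varphi(y)$. Then $y\in S$, so $\phi(y)=y$. But $x'\in B$, so $\phi(y)=\bar\varphi(y)>y$, a contradiction.

*Step 2: $\phi$ has no two-cycle.* Suppose that $a<b$ form one. At the factor $\beta$, the orbit from $b$ has value

$$\frac{V(b,a)+\beta V(a,b)}{1+\beta},$$

and the orbit from $a$ has the symmetric value. Since $J(b)>J(a)$, necessarily $V(b,a)>V(a,b)$. So $\bar\delta$ is the only minimizer for the orbit from $b$. By Lemma 4, this orbit solves $\mathcal R(\bar\delta)$. Then $b\in B$, which contradicts Step 1.

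*Step 3: $\phi(x)>x$ on $A$.* Proposition 1 excludes $\phi(x)=x$. If $\phi(x)<x$, then Lemma 3 and Step 2 show that the orbit stays below $x$ after date 0. So $d(\underline\delta)<0$. The value of the orbit at $\underline\delta$ is at least $J(x)>V(x,x)$. By (1), $\underline\delta$ belongs to the set $L$ of Appendix C. Since $x\in A$, it also belongs to $U$. This contradicts (7).

*Step 4: a nondecreasing, nonconstant orbit $\chi$ of $\phi$ solves $\mathcal R(\underline\delta)$.* Each tail $\chi_t$ solves (MM). If $\beta$ minimizes $v(\cdot,\chi_t)$, then

$$J(x_{t+1})\ge J(x_t)=v(\beta,\chi_t)\ge(1-\beta)u_t+\beta J(x_{t+1}).$$

Hence $u_t\le J(x_{t+1})\le v(\underline\delta,\chi_{t+1})$, and the first inequality is strict if $x_{t+1}>x_t$. The sequence $j_t=v(\underline\delta,\chi_t)$ is therefore nondecreasing, nonconstant and bounded. By (2), $\underline\delta$ is the only minimizer of $v(\cdot,\chi)$, and Lemma 4 applies.

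*Step 5: orbits from $A$ are nondecreasing.* Let $x\in A$, let $I$ be the component of $\{y:\underline\varphi(y)\ge y\}$ that contains $x$, and let $b=\max I$. Then $b>x$ and $\underline\varphi(b)=b=\phi(b)$. By Step 3, $\phi(y)\ge y$ on $I$. It suffices to show that $\phi(I)\subset I$.

If this fails, then $b<K$ and $\phi(I)$ contains a right neighbourhood of $b$. The point $b$ is not in $B$ and is not a steady state of $\mathcal R(\bar\delta)$, so $\bar\varphi(b)>b$. As in Step 1, there are $x'\in I$ and $y=\phi(x')>b$ with $\underline\varphi(y)<y<\bar\varphi(y)$. Then $y\in S$, and the orbit from $x'$ is $(x',y,y,\dots)$. By Step 4 it solves $\mathcal R(\underline\delta)$, which contradicts $\underline\varphi(y)<y$.

Steps 1, 4 and 5 establish (c) at every stock. So $W=J$. QED

## I. PROOF OF COROLLARY 2

*Proof.* A nonconstant concave function does not attain its infimum at an interior point. So V2 and concavity give $V_1>0$ on $\operatorname{int}\Omega$. For $\delta\in\mathcal D$, define $x^\delta\in(0,x^G)$ by $\psi(x^\delta)=\delta$.

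*Step 1: the direction of motion.* Let $0<x\le x^G$, so that $(x,x)\in\operatorname{int}\Omega$. If $x$ is a steady state of $\mathcal R(\delta)$, the Euler equation gives $x=x^\delta$. If it is not, (1) and Lemma 2 give $V(x+\delta d,x+d)>V(x,x)$ for some $d$ with the sign of the first step. By concavity, $d\,V_1(x,x)\,(\delta-\psi(x))>0$.

Now let $x>x^G$. The concave function $y\mapsto V(y,y)$ is maximal at $x^G$. The path $(x,x^G,x^G,\dots)$ is thus strictly better than the constant one, and $x$ is not a steady state. A rising first step would give $V(x+d,x+d)>V(x,x)$ for some $d>0$, by (1), Lemma 2 and V2. This is impossible.

So $x^\delta$ is the only positive steady state of $\mathcal R(\delta)$. Solutions rise from $(0,x^\delta)$ and fall from $(x^\delta,K]$. In particular $A\subset[0,\underline x)$, and Theorem 1 gives $J=M$ on $[\underline x,K]$.

*Step 2: condition (c).* By Step 1, (c) holds at every stock if and only if both of the following hold:

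- $\min\Phi_{\underline\delta}(x)\le\underline x$ for all $x\in(0,\underline x)$;
- $\max\Phi_{\bar\delta}(x)\ge\bar x$ for all $x\in(\bar x,K)$.

The endpoints of $X_*$ are covered by upper hemicontinuity. The first condition is automatic when $f(x)\le\underline x$. In the remaining cases, $(x,\underline x)$ or $(x,\bar x)$ is interior to $\Omega$.

The concave function $J_\delta$ lies above $y\mapsto(1-\delta)V(y,x^\delta)+\delta J_\delta(x^\delta)$ and touches it at $x^\delta$. As in Benveniste & Scheinkman [3], $J_\delta$ is therefore differentiable at $x^\delta$, with derivative $(1-\delta)V_1(x^\delta,x^\delta)$. At $y=x^\delta$, the concave function maximized by $\Phi_\delta(x)$ thus has derivative

$$(1-\delta)\big[V_2(x,x^\delta)-V_2(x^\delta,x^\delta)\big].$$

It has a maximizer at or below $x^\delta$ exactly when this derivative is nonpositive. It has one at or above $x^\delta$ exactly when the derivative is nonnegative. Taking $\delta=\underline\delta$ and $\delta=\bar\delta$ gives (4).

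The last assertion follows from Theorem 2(ii) and (iii), since $\underline x\ne\bar x$. QED
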